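# Near-Optimal Streaming Detection of Stale Connections under Sustained Flash Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

Delete-resistant sketches separate a SYN flood from a flash crowd by letting each ACK cancel its SYN. A sustained crowd, however, keeps many handshakes in flight at all times, and only their age distinguishes them from an attack. We ask how much memory a monitor needs to find *stale* connections, which stay half-open throughout a time window, when updates carry no timestamps and the crowd never clears.

We consider non-adaptive streams in which each identifier is opened and closed at most once. Let $W(J)$ count the connections open throughout a time interval $J$, and let $1/H$ be the minimum of $\sum_J 1/W(J)$ over all partitions of the window into intervals. Given only an upper bound $B$ on $H$, our synopsis produces a list of open connections that contains every stale one, in $\tilde O(B)$ bits. It detects an attack of $f$ stale connections in $\tilde O(1+B/f)$ bits. Conversely, for every traffic profile that permits such an attack, and polynomially large identifier spaces, detection requires $\Omega(H/f)$ bits, even if the monitor knows the profile. For example, suppose that $m$ legitimate handshakes are always in flight and each ends within one timeout. Detection within $T$ timeouts then takes $\tilde\Theta(1+m/(fT))$ bits.

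**Keywords:** Data-streaming algorithms, denial-of-service attacks, straggler identification, space lower bounds.

## 1 Introduction

Ganguly, Garofalakis, Rastogi and Sabnani [8] detect SYN floods by treating a SYN as an insertion and the matching ACK as a deletion. Their Distinct-Count Sketch finds the destinations with the most half-open sources. A completed handshake leaves no trace in it, so a flash crowd eventually cancels out.

But the crowd may keep arriving. At a million requests per second and a round-trip time of 100 ms, about $10^5$ legitimate connections are half-open at every instant. The sketch is a function of the current set of open connections, so it cannot tell these from $10^5$ spoofed ones. The difference is that the legitimate connections keep being replaced, while the spoofed ones stay.

A server exploits this difference by keeping one timer per connection. A small-space monitor cannot afford timers, and an ACK does not say when its SYN was sent. This raises our question: *how much memory does it take to implement a timeout, and how much of that memory can be saved by waiting?*

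**Prior Work.** The sketch of [8] uses $\tilde O(U/(\epsilon^2 f))$ space to estimate frequencies of order $f$ with relative error $\epsilon$. Here $U$ counts all open source-destination pairs, including the crowd. The straggler-identification structures of Eppstein and Goodrich [6] and of Ganguly and Majumder [9] list the open connections, but only at a moment when few are open. FineComb [13] repairs loss and latency sketches when packets are reordered across the boundary of a measurement interval. Algorithms for persistent items [12] need the item to reappear in many time slots, whereas a stale connection appears in the stream once.

The closest algorithm is the latency sketch of Liu et al. [14], which adds signed timestamps to a CountSketch. Applied to individual connections, it essentially sketches the *uniform* time average of the open set. This already gives the upper bound for a steady crowd, and we do not claim that special case as new. On other traffic, uniform weights can waste a factor of order $T$ (Section 6). We know of no earlier lower bound on the trade-off between memory and waiting time.

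**Our Contributions.** We determine the space needed for detection, for every traffic profile and up to polylogarithmic factors. The answer is the parameter $H$, which combines time intervals in the way that conductances combine in series.

- **A Synopsis that Chooses its Own Time Weights.** Given a bound $B\ge H$ and no other information about the traffic, our *Snapshot Cascade* shortlists all stale connections in $\tilde O(B)$ bits (Theorem 4.3). It also yields distinct-source estimates for stale connections in $\tilde O(1+B/(\epsilon^2f))$ bits (Theorem 4.4). This has the form of the bound in [8], with $H$ in place of the size of the open set.

- **A Matching Lower Bound for Every Profile.** If the profile permits $f$ stale connections and the identifier space is polynomially large, detecting them needs $\Omega(H/f)$ bits (Theorem 5.6). The hard traffic is Poisson and never reuses an identifier. The usual reduction from multi-party disjointness does not apply, because the planted item occurs only once and each SYN is correlated with a later ACK. We instead construct an auxiliary stream that has two readings, one close to the crowd and one close to the attack.

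## 2 System Model and Problem Formulation

**Stream-Processing Model.** Each connection has an identifier in $[n]$, which determines its source and destination and may also include ports and a sequence number. An identifier is inserted at most once (its SYN) and is afterwards deleted at most once (its ACK). In particular, we do not model retransmissions. The stream is fixed independently of the monitor's random bits.

Time is divided into at most $n$ *slots*, each containing any number of updates. The monitor is told when a slot ends. Nothing is open before slot 1, so any earlier history counts as part of that slot. The notation $\tilde O$ hides factors polylogarithmic in $n$.

The *snapshot* $X_i$ is the set of connections open at the end of slot $i$, and $x_i\in\{0,1\}^n$ is its indicator vector. For an interval $J=[i,j]$ of slots, let
$$W(J)=|X_i\cap X_j|=\langle x_i,x_j\rangle .$$
This counts the connections open throughout $J$. Hence
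$$J\subseteq J' \;\Longrightarrow\; W(J)\ge W(J'). \tag{1}$$

Define the *resistance* of an interval $I$ by
$$R(I)=\min_{\mathcal P}\sum_{J\in\mathcal P}\frac1{W(J)},$$
where $\mathcal P$ ranges over the partitions of $I$ into intervals, $1/0=\infty$, and $R(\emptyset)=0$. By (1), any *cover* of $I$ by intervals also gives an upper bound on $R(I)$. Resistance is subadditive under concatenation.

For the window $[1,T]$, put $H=1/R([1,T])$. The *stale* connections are those in $X_1\cap X_T$. There are at most $H$ of them, and $H\le\min_i|X_i|$.

**Problem Formulation.** A *profile* $\bar W$ assigns a nonnegative integer to each subinterval of $[1,T]$ and satisfies (1). A stream *obeys* $\bar W$ if $W(J)\le\bar W(J)$ for all such $J$. Define $H(\bar W)$ by the same formula as $H$. A stream that obeys $\bar W$ has $H\le H(\bar W)$.

Our basic problem uses one further slot to confirm an alarm.

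**DETECTSTALE**$(\bar W,f)$
- **Input:** A stream of $T+1$ slots that obeys $\bar W$.
- **Output:** With probability at least $2/3$, raise an alarm if $|X_1\cap X_{T+1}|\ge f$, and stay silent if $X_T\cap X_{T+1}=\emptyset$.

We also estimate the following analogue of the frequencies in [8]. Let $f_v[i,j]$ be the number of distinct sources that have a connection to destination $v$ in $X_i\cap X_j$.

## 3 The Snapshot-Cascade Synopsis

Let $y$ be any average of the snapshot vectors of the window. A stale connection has coordinate 1 in $y$, so a CountSketch of width $O(\|y\|^2)$ finds it. Our task is therefore to construct, online, an average of small Euclidean norm. We use the familiar merge-and-reduce pattern, with a filter at each level that drops redundant stretches of time.

**The Data Structure.** We use two linear sketches. Each guarantee below holds for fixed vectors, with probability $1-n^{-c}$ for any chosen constant $c$.

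- An *AMS sketch* [1, 2] with $O(\eta^{-2}\log n)$ counters estimates $\langle z,z'\rangle$ within $\eta\|z\|\|z'\|$.
- A *CountSketch* [5] with $O(\log n)$ rows of width $w$ estimates every coordinate of $z$ within $O(\|z\|/\sqrt w)$.

Let $B$ be an integer with $1\le B\le n$, and put
$$L=\lceil\log_2 n\rceil,\qquad \theta_\ell=5LB\cdot2^{L-\ell}\quad(0\le\ell\le L).$$
Note that $\theta_0\ge n$ and $\theta_{\ell+1}=\theta_\ell/2$.

An *atom* is one copy of a snapshot vector. A *level-$\ell$ block* is the average of $2^\ell$ atoms. Each level $\ell<L$ has its own independently seeded AMS sketch, with $\eta=1/(9L)$. A block is represented by its images under these $L$ sketches and under one independent CountSketch of width $O(L^2B)$. We store sums instead of averages, so each counter has $O(\log n)$ bits.

Level $\ell$ holds two blocks: its last *accepted* block $p_\ell$ and a *waiting* block $q_\ell$.

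**Maintenance.** The monitor maintains the sketches of the current open set from the start of the stream. At the end of slot $i$, it calls Receive$(0,x_i)$ exactly $2^{L+1}$ times, or until the cascade halts.

```
Procedure Receive(ℓ, r)
1. if ℓ = L then output r and halt the cascade
2. if p_ℓ is undefined then { Accept(ℓ, r); return }
3. if q_ℓ is defined then {
4.     e := estimate of <p_ℓ, r> from the AMS sketch of level ℓ
5.     if e > 2θ_ℓ then discard q_ℓ else Accept(ℓ, q_ℓ) }
6. q_ℓ := r

Procedure Accept(ℓ, z)
1. if z is the 2nd, 4th, 6th, ... block accepted at level ℓ
2.     then Receive(ℓ+1, (p_ℓ + z)/2)
3. p_ℓ := z
```
*Figure 1: Maintaining a Snapshot Cascade.*

The test in Step 5 judges a block by the overlap of its two neighbors. Blocks reach each level in time order, so (1) gives
$$\langle z,z''\rangle\le\langle z,z'\rangle\quad\text{whenever $z,z',z''$ arrive at a level in this order.}\tag{2}$$

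An update takes polylogarithmic time. The work at the end of a slot is polynomial in $n$, and we do not optimize it.

## 4 Finding and Counting Stale Connections

The monitor runs two cascades with independent AMS seeds.

1. The first starts at slot 1. When it outputs a block $y$, say at the end of slot $i_1$, the monitor forms a list $\Lambda$ of the identifiers whose estimated coordinate in $y$ exceeds $1/2$. It keeps at most $800L^2B$ of them. From then on, each ACK removes its identifier from $\Lambda$.
2. The second starts with the snapshot $x_{i_1}$. When it outputs a block $y'$, say at the end of slot $i_2$, the monitor keeps in $\Lambda$ only the identifiers whose estimated coordinate in $y'$ exceeds $1/2$.

**Analysis.** Consider one cascade, and imagine that it is never halted. The sequence of blocks reaching level $\ell$ depends only on the stream, the starting slot and the seeds of lower levels. It has length at most $4n^2$. By a union bound, with probability $1-n^{-3}$, the AMS guarantee holds at every level for every pair of blocks in that sequence. The next two lemmas assume this event.

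**Lemma 4.1** *Every level-$\ell$ block $z$ has $\|z\|^2\le(1+9\ell)\theta_\ell$. Any two blocks at different positions in level $\ell$ have inner product at most $9\theta_\ell$. In particular, the estimates at each level $\ell<L$ err by at most $\theta_\ell$, and the output has squared norm at most $50L^2B$.*

**Proof:** At level 0, all norms squared and inner products are at most $n\le\theta_0$. Suppose that the claims hold at level $\ell<L$. The estimation error there is at most $(1+9\ell)\theta_\ell/(9L)\le\theta_\ell$.

Let $o_1,o_2,\dots$ be the accepted blocks. Block $o_{i+1}$ was accepted on the arrival of a block $r$ with $\langle o_i,r\rangle\le3\theta_\ell$. For $j\ge i+2$, the block $o_j$ is either $r$ or a later block. So (2) gives $\langle o_i,o_j\rangle\le3\theta_\ell$.

The inner product of two level-$(\ell+1)$ blocks is the average of four products of accepted blocks. At most one of these involves consecutive accepted blocks. The average is therefore at most $(9+3\cdot 3)\theta_\ell/4=9\theta_{\ell+1}$. Similarly, the squared norm of a level-$(\ell+1)$ block is at most
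$$\tfrac12\big((1+9\ell)\theta_\ell+9\theta_\ell\big)=(1+9(\ell+1))\,\theta_{\ell+1}.$$
Finally, $(1+9L)\theta_L\le50L^2B$. ∎

The second lemma shows that a cascade can be slow only on traffic of small resistance.

**Lemma 4.2** *If a cascade processes exactly the slots of an interval $I$ and produces no output, then $R(I)\le2/(5B)$.*

**Proof:** Call an atom *alive* if no block containing it has been discarded. Every live atom lies in a waiting block or in an accepted block that is not yet paired. Each level has at most one block of each kind, so fewer than $2^{L+1}$ atoms are alive. Hence every slot of $I$ has a discarded atom.

A block discarded at level $\ell$ lies between an accepted block $o$ and the next block $o'$ that this level has not discarded. Call $(o,o')$ a *bridge*. Its *span* $J$ runs from the slot of the last atom of $o$ to the slot of the first atom of $o'$. The arrival of $o'$ caused a discard while $p_\ell=o$. By (1) and Lemma 4.1,
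$$W(J)\ge\langle o,o'\rangle>\theta_\ell .$$

Every slot of $I$ lies in the span of some bridge. For each slot, choose such a bridge $(o,o')$ of highest level $\ell$. We claim that the atoms of $o$ are alive.

Otherwise, $o$ is part of a block discarded at a higher level, which lies inside some bridge $(\bar o,\bar o')$. The block $\bar o$ precedes $o$. The block $\bar o'$ is made of accepted level-$\ell$ blocks that follow $o$, so it begins no earlier than $o'$. The span of the higher bridge thus contains that of $(o,o')$, contradicting our choice.

Distinct bridges at one level have disjoint left blocks. So at most $2^{L+1-\ell}$ bridges are chosen at level $\ell$. Their spans cover $I$, and therefore
$$R(I)\le\sum_{\ell<L}\frac{2^{L+1-\ell}}{\theta_\ell}=\frac2{5B}.\qquad∎$$

**Theorem 4.3** *The monitor uses $O(B\log^5n+\log^6n)$ bits. If $H\le B$, then with probability at least $1-1/n$, at the end of every slot $T'\ge T$,*
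$$X_1\cap X_{T'}\ \subseteq\ \Lambda\ \subseteq\ X_T\cap X_{T'} .$$

**Proof:** We have $R([1,T])\ge1/B$, so the first cascade finishes by slot $T$, by Lemma 4.2. If the second did not, then
$$R([1,T])\le R([1,i_1-1])+R([i_1,T])\le\frac4{5B},$$
a contradiction. Thus $i_2\le T$.

The vectors $y$ and $y'$ do not depend on the CountSketch seeds. By Lemma 4.1, a suitable width $O(L^2B)$ makes all coordinate errors at most $1/4$ with high probability. Every listed identifier $c$ then has $y_c>1/4$. There are at most $16\|y\|^2\le800L^2B$ such identifiers, so the list is not truncated.

A connection in $X_1\cap X_{T'}$ has $y_c=y'_c=1$, so it is listed and never removed. Conversely, a connection that passes the second test has $y'_c>0$. It was therefore open at the end of some slot in $[i_1,i_2]$. Its ACK, if any, arrives after $\Lambda$ was formed and removes it. This proves both inclusions.

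The monitor stores $O(L)$ blocks. Each has $O(L^3\log n+L^2B\log n)$ counters of $O(\log n)$ bits. The seeds and the list fit within the same bound. ∎

Sampling source-destination pairs, as in [8], turns the list into an estimator.

**Theorem 4.4** *Given $B$, $f\ge1$ and $0<\epsilon<1$, there is a monitor using $O\big((1+B/(\epsilon^2f))\log^6n\big)$ bits with the following guarantee. If $H\le B$, then with probability at least $1-1/n$, its estimates satisfy*
$$f_v[1,T']-\epsilon\max\{f,f_v[1,T']\}\ \le\ \hat f_v\ \le\ f_v[T,T']+\epsilon\max\{f,f_v[T,T']\}$$
*for all destinations $v$, at the end of every slot $T'\ge T$.*

**Proof:** Run the two cascades with their AMS sketches on the whole stream, and condition on their success. In place of the single CountSketch, use $O(\log n)$ independent repetitions of the following scheme.

Sample source-destination pairs, pairwise independently, at rate $\gamma=\min\{1,40/(\epsilon^2f)\}$. Feed only connections of sampled pairs to a CountSketch of width $O(1+\gamma L^2B)$. Form a list as before, with at most $32000\gamma L^2B$ entries. Estimate $f_v$ by the number of distinct sources of $v$ in the list, divided by $\gamma$.

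The restrictions of $y$ and $y'$ to the sample each have expected squared norm at most $50\gamma L^2B$. By Markov's inequality, both squared norms are at most $2000\gamma L^2B$ with probability at least $0.95$. In that case, the proof of Theorem 4.3 applies to the sampled connections.

The estimate then lies between the scaled sample counts of two fixed sets of pairs, of sizes $f_v[1,T']$ and $f_v[T,T']$. For a set of size $g$, the scaled count is exact if $\gamma=1$, and otherwise has variance at most $g/\gamma$. By Chebyshev's inequality, it errs by more than $\epsilon\max\{f,g\}$ with probability at most $1/40$.

So one repetition is correct for a given $(v,T')$ with probability at least $0.9-n^{-3}$. Take the median over repetitions, and a union bound over $v$ and $T'$. ∎

Suppose that the attack connections were opened in slot 1 and that no legitimate handshake spans $[T,T']$. Then the two frequencies in the theorem coincide. If $f$ is at most the $k$-th largest frequency, we obtain the error bound on which the top-$k$ guarantee of [8, Lemma 4.3] rests.

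To solve DETECTSTALE, treat each connection as a separate source of a single destination. Take $\epsilon=1/3$ and $B=\max\{1,\lceil H(\bar W)\rceil\}$, capped at $n$. Raise an alarm if $\hat f>f/2$ at the end of slot $T+1$. This uses $O((1+H(\bar W)/f)\log^6n)$ bits.

## 5 A Matching Space Lower Bound

Fix a profile $\bar W$ with largest value $W_{\max}$. Assume that
$$1\le f\le\bar W([1,T])\qquad\text{and}\qquad n\ge400(TW_{\max})^2 .$$
We consider a monitor with $s$ bits of memory, where $1\le s\le10^{-9}H(\bar W)/f$. It may know $\bar W$ and $f$, and may read unlimited random bits for free.

**The Hard Streams.** Let $J_1,\dots,J_{t-1}$ be a partition of $[1,T]$ that attains $H(\bar W)$, and let $J_t=\{T+1\}$. Put $w_j=\bar W(J_j)/(4f)$ for $j<t$, and $w_t=w_{t-1}$. Then
$$\rho:=\sum_{j=1}^t\frac s{w_j}\le\frac{8fs}{H(\bar W)}\le10^{-8}.$$

Let $N=\lfloor n/f\rfloor$. Each *label* in $[N]$ stands for a group of $f$ connections, which are always opened together and closed together. A *Poisson multiset of mean $w$* gives the labels independent Poisson multiplicities of mean $w/N$. We write $+$ for multiset union.

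For each $j$, draw three Poisson multisets $A_j,D_j,Z_j$ of mean $w_j$. Draw also a uniform label $a$. All these draws are independent, and $D_0=Z_0=\emptyset$.

In the stream **Crowd**, the first slot of $J_j$ contains *round $j$*, and all other slots are empty. Round $j$ consists of three batches, each in sorted order:

1. the SYNs of $A_j+D_j+Z_j$;
2. the ACKs of $A_j+D_{j-1}$;
3. the ACKs of $Z_{j-1}$.

The stream **Attack** is Crowd with $a$ added to the first batch of round 1.

**Lemma 5.1** *With probability at least $0.98$, both streams use each identifier at most once, obey $\bar W$, and never have more than $3W_{\max}$ connections open. In that case, Crowd has $X_T\cap X_{T+1}=\emptyset$, and Attack has $|X_1\cap X_{T+1}|\ge f$.*

**Proof:** Let $w=\sum_jw_j$, so that $1\le w\le TW_{\max}/(2f)$. The expected number of coinciding pairs among all drawn labels is $(4.5w^2+3w)/N<0.01$.

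By Chebyshev's inequality, each of $A_j,D_j,Z_j$ has size at most $1.5w_j$, for all $j$, except with probability $\sum_j12/w_j\le12\rho$. In this event, for $j<t$, any interval $J\subseteq J_j$ has
$$W(J)\le f(3w_j+1)\le\bar W(J_j)\le\bar W(J).$$
Every other subinterval of $[1,T]$ has $W(J)\le f\le\bar W(J)$. During round $j$, at most $f(4.5w_j+3w_{j-1}+1)\le3W_{\max}$ connections are open, where $w_0=0$. The last assertion follows from the construction. ∎

For $S\subseteq[t]$, define **Relay**$(S)$ as Crowd with $D_j$ replaced by $D_j+a$ for each $j\in S$. The stream Relay$([t])$ has two readings:

- it is Crowd with $a$ added to every $D_j$;
- it is Attack with $a$ added to every $A_j$ for $j\ge2$.

We show that the monitor notices neither modification. The multisets $Z_j$ serve to keep $a$ hidden in the second comparison.

Relay streams reuse identifiers, so we extend the monitor's transitions arbitrarily to invalid input. We also fix its random bits. Each batch then acts as a deterministic map on $s$-bit states, and we fold the ends of slots into the third batch. Let $M_j$ be the state after round $j$. In every stream, $A_j,D_j,Z_j$ denote the original draws, without the added label.

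**Information-Theoretic Tools.** Let $h^2(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. It does not increase when the same map is applied to both distributions. It satisfies $h^2\le\mathrm{KL}$ and $\mathrm{TV}\le\sqrt2\,h$. Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, every function $g$ with values in $[0,1]$ satisfies
$$\mathbf E_Pg\le2\,\mathbf E_Qg+4h^2(P,Q).\tag{3}$$

Our first tool is a Poisson form of the usual argument for the indexing problem.

**Lemma 5.2** *Let $Y$ be a Poisson multiset of mean $w$, let $a$ be a uniform label, and let $Y,a,V$ be independent. If $F$ takes at most $2^r$ values, then the laws of $(a,V,F(Y+a,V))$ and $(a,V,F(Y,V))$ have $h^2\le r/w$.*

**Proof:** Fix $V$ and put $\lambda=w/N$. For a fixed label $a$, we have $\Pr[Y+a=y]=\Pr[Y=y]\,y(a)/\lambda$, where $y(a)$ is the multiplicity of $a$ in $y$. So the likelihood ratio of $F(Y+a)$ to $F(Y)$ is
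$$\phi_a=\mathbf E[Y(a)\mid F(Y)]/\lambda .$$

Any law $\nu$ on the nonnegative integers with mean $\phi\lambda$ satisfies
$$\mathrm{KL}(\nu\,\|\,\mathrm{Poi}(\lambda))=\mathrm{KL}(\nu\,\|\,\mathrm{Poi}(\phi\lambda))+\lambda(\phi\ln\phi-\phi+1).$$
Apply this to the law of $Y(a)$ given $F(Y)$, and average. Since $\mathbf E\phi_a=1$,
$$I(F(Y);Y(a))\ge\lambda\,\mathbf E[\phi_a\ln\phi_a]=\lambda\,\mathrm{KL}(F(Y+a)\,\|\,F(Y)).$$
The multiplicities are independent, so the left sides sum over $a$ to at most $r\ln2$. Divide by $\lambda N=w$. ∎

The second tool is a simple version of the Hellinger-process bounds in [10].

**Lemma 5.3** *Let $P$ and $Q$ be Markov chains with the same initial law. Suppose that their $j$-th transition laws from a state $\xi$ have $h^2\le\kappa_j(\xi)$. Let $\kappa$ be the sum of these bounds along a path. For every $\eta>0$,*
$$\mathrm{TV}(P,Q)\le P(\kappa>\eta)+2\sqrt{2\eta}.$$

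**Proof:** Let $Q'$ follow $Q$ as long as the running sum, including the current step, is at most $\eta$. Afterwards let it follow $P$.

Consider a history whose running sum is $c\le\eta$. We claim that its continuations under $P$ and $Q'$ have affinity $1-h^2$ at least $1-(\eta-c)$. If $Q'$ switches at the next step, the affinity is 1. Otherwise, backward induction bounds it below by $(1-\kappa_j)(1-(\eta-c-\kappa_j))\ge1-(\eta-c)$. Hence $\mathrm{TV}(P,Q')\le\sqrt{2\eta}$.

The laws $Q$ and $Q'$ agree on every path with $\kappa\le\eta$. So
$$\mathrm{TV}(Q,Q')\le Q'(\kappa>\eta)\le P(\kappa>\eta)+\sqrt{2\eta}.\qquad∎$$

**The First Reading.** Let $\Pi$ list the states after all $3t$ batches, and let $V=(A_j,Z_j)_{j\le t}$. Write $\mathcal L_S$ for the law of $(a,V,\Pi)$ under Relay$(S)$, and $\mathbf E_S$ for expectation under that stream. Note that Relay$(\emptyset)$ is Crowd.

**Lemma 5.4** *For each $j$, $h^2(\mathcal L_{\{j\}},\mathcal L_\emptyset)\le2s/w_j$. Moreover, $h^2(\mathcal L_{[t]},\mathcal L_\emptyset)\le8\rho$.*

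**Proof:** The multiset $D_j$ enters at most two batches. Given all other multisets, $\Pi$ is determined by the states after those batches. Lemma 5.2 with $r=2s$ gives the first claim.

No batch involves two of the $D_j$. Given $(a,V)$, the event that a particular $\Pi$ occurs is therefore an intersection of separate conditions on $D_1,\dots,D_t$. Thus
$$\mathcal L_S=g_0\prod_{j\in S}g_j^1\prod_{j\notin S}g_j^0 ,\tag{4}$$
where all factors are functions of $(a,V,\Pi)$. Here $g_j^1$ is the probability that $D_j+a$ produces the recorded transitions in its batches, and $g_j^0$ is the corresponding probability for $D_j$.

For disjoint $S$ and $S'$, (4) gives the cut-and-paste identity $h(\mathcal L_S,\mathcal L_{S'})=h(\mathcal L_\emptyset,\mathcal L_{S\cup S'})$ of [3]. We finish with Jayram's argument [11], also used in [4].

Take an even number $d$ of disjoint sets $S_i$. The distance $h$ is Euclidean, so
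$$\sum_{i<i'}h^2(\mathcal L_{S_i},\mathcal L_{S_{i'}})\le d\sum_ih^2(\mathcal L_{S_i},\mathcal L_\emptyset).$$
A random perfect matching contains each pair with probability $1/(d-1)$. We can therefore merge the sets in pairs while increasing $\sum_ih^2(\mathcal L_{S_i},\mathcal L_\emptyset)$ by a factor of at most $d/(d-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

**The Second Reading.** Under both Attack and Relay$([t])$, the sequence $\xi_j=(a,M_j,D_j,Z_j)$ is a Markov chain. The two chains have the same initial law.

For $j<t$, start round $j+1$ from given values of $M_j$, $D_j$ and $a$. Consider the joint law of $D_{j+1}$, $Z_{j+1}$ and the state after the *second* batch. Let $\kappa_j=\kappa_j(M_j,D_j,a)$ be the squared Hellinger distance between this law when the round uses $A_{j+1}$ and when it uses $A_{j+1}+a$.

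The third batch applies the same map in both cases. So $\kappa_j$ bounds the distance between the two transition laws from $\xi_j$. The key point is that $\kappa_j$ does not depend on $Z_j$.

**Lemma 5.5** $\ \mathbf E_{[t]}\min\{1,\sum_{j<t}\kappa_j\}\le72\rho$.

**Proof:** For fixed $M_j$ and $D_j$, apply Lemma 5.2 to $A_{j+1}$. It shows that the average of $\kappa_j$ over a uniform $a$ is at most $s/w_{j+1}$. Under Crowd, $a$ is independent of $(M_j,D_j)$. Hence $\mathbf E_\emptyset\kappa_j\le s/w_{j+1}$.

Through the end of round $j$, Relay$(\{j\})$ coincides with Crowd with $Z_j$ replaced by $Z_j+a$. Apply Lemma 5.2 to $Z_j$, with $F=M_j$. The laws of $(a,M_j,D_j)$ under these two streams have $h^2\le s/w_j$. By (3),
$$\mathbf E_{\{j\}}\kappa_j\le\frac{2s}{w_{j+1}}+\frac{4s}{w_j}.$$

We now transfer this estimate to the full relay. By the factorization behind (4), the conditional law of $D_j$ given $(a,V,\Pi)$ is the same under every Relay$(S)$ with $j\in S$. Let $\bar\kappa_j(a,V,\Pi)$ be the expectation of $\kappa_j$ under that conditional law, and set $\bar\kappa_j=0$ where $g_j^1=0$. By (3) and Lemma 5.4,
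$$\mathbf E_\emptyset\bar\kappa_j\le2\,\mathbf E_{\{j\}}\kappa_j+\frac{8s}{w_j}\le\frac{4s}{w_{j+1}}+\frac{16s}{w_j}.$$
These bounds sum to at most $20\rho$. Jensen's inequality, followed by (3) and Lemma 5.4, now gives
$$\mathbf E_{[t]}\min\Big\{1,\sum_j\kappa_j\Big\}\le\mathbf E_{[t]}\min\Big\{1,\sum_j\bar\kappa_j\Big\}\le2\cdot20\rho+4\cdot8\rho .\qquad∎$$

**Theorem 5.6** *Let $\bar W$ be any profile with $1\le f\le\bar W([1,T])$, and let $n\ge400(TW_{\max})^2$. Every monitor for* DETECTSTALE$(\bar W,f)$ *uses more than $10^{-9}H(\bar W)/f$ bits. With Section 4, the space complexity of the problem is therefore $\tilde\Theta(1+H(\bar W)/f)$.*

**Proof:** A monitor with no memory cannot solve the problem, so suppose that $1\le s\le10^{-9}H(\bar W)/f$. Take $\eta=10^{-4}$.

By Lemmas 5.3 and 5.5 and Markov's inequality, the laws of $M_t$ under Attack and Relay$([t])$ are within total variation $72\rho/\eta+2\sqrt{2\eta}$. By Lemma 5.4, its laws under Relay$([t])$ and Crowd are within $4\sqrt\rho$. The sum of these bounds is below $0.04$.

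This holds for every setting of the random bits. So the alarm probabilities under Attack and Crowd differ by less than $0.04$. By Lemma 5.1, however, a correct monitor raises an alarm with probability above $0.65$ under Attack and below $0.36$ under Crowd. ∎

A list as in Theorem 4.3 solves DETECTSTALE$(\bar W,1)$, so it requires $\Omega(H(\bar W))$ bits. Next, let the $f$ connections of each label come from distinct sources and go to a common destination. The estimates of Theorem 4.4 then distinguish Attack from Crowd whenever $\epsilon<1/2$. Both theorems are thus optimal up to polylogarithmic factors, the second for constant $\epsilon<1/2$.

## 6 Consequences for Common Traffic Patterns

**Comparison with Earlier Synopses.** Table 1 considers $g\ge1$ stale connections in a window of even length $T$. In the first two patterns, no legitimate connection appears in two snapshots. In the third, the same $m$ connections stay open through the first half of the window, and the second half is steady.

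| Legitimate traffic | Smallest snapshot (cf. [6, 8]) | Squared norm of uniform average (cf. [14]) | $H$ |
|---|---|---|---|
| Steady, $m$ in flight | $g+m$ | $g+m/T$ | $\max\{g,(g+m)/T\}$ |
| Varying, $m_i$ in slot $i$ | $g+\min_i m_i$ | $g+\sum_i m_i/T^2$ | $\max\{g,(\sum_i\frac1{g+m_i})^{-1}\}$ |
| Stalled, then steady | $g+m$ | at least $g+m/4$ | at most $g+2m/T$ |

*Table 1: The quantity that governs the space of each approach.*

In the first two rows, a partition either consists of single slots or has a longer part, which contributes $1/g$. This gives the stated values of $H$. The third row follows by restricting a partition to the second half of the window. In that row, when $m\ge gT$, the cascade improves on both earlier approaches by a factor of $\tilde\Omega(T)$.

For steady traffic, Theorem 5.6 gives the bound $\tilde\Theta(1+m/(fT))$ stated in the abstract. Whenever the lower bound is nontrivial, the optimal partition consists of single slots. Every legitimate handshake in the hard streams then ends by the next slot.

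**Fast Tracking with a Known Timeout.** Suppose that legitimate handshakes always end by the next slot, that attack connections are never acknowledged, and that at most $m$ connections are open at any moment. In this case, a simple filter in the spirit of staggered checkpointing [15] removes the crowd exactly.

Choose an $O(\log n)$-wise independent hash function $\tau:[n]\to[T]$. Forward the updates of a connection $c$ to the tracking sketch of [8] if and only if $c$ was opened by slot $\tau(c)$. This decision is immediate for a SYN. For an ACK, it is ambiguous only in slot $\tau(c)+1$.

During slot $i$, we therefore store the connections with $\tau(c)=i-1$ that were opened in that slot and are still open. By a Chernoff bound, this table always has $O(m/T+\log n)$ entries, with high probability.

After slot $T+1$, the downstream sketch contains no legitimate connection, and it contains every attack connection opened in slot 1. Each update costs one extra hash evaluation and one table operation. For $m/T\ge\log n$ and $n\ge400(Tm)^2$, the filter's $O((m/T)\log n)$ bits are within a factor $O(\log n)$ of the lower bound for detecting one stale connection. This follows from Theorem 5.6 and the bound on open connections in Lemma 5.1.

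## 7 Conclusions

A monitor can implement a timeout with far less memory than the number of handshakes in flight, provided that it may wait. For every traffic profile, the series conductance $H$ determines the necessary memory up to polylogarithmic factors. One synopsis attains this bound knowing only an upper bound on $H$.

Three questions remain open. We have not shown that the factor $\epsilon^{-2}$ in Theorem 4.4 must multiply $H/f$. The general cascade spends polynomial time at the end of each slot. Finally, our upper bounds do not cover retransmitted SYNs, or an attacker who adapts to the monitor's output.
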